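# Memory Limits on Computable Error Bounds for Projected Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight error bound of Yu and Bertsekas for a projected linear equation contains a small matrix that is hard to estimate. For an unknown nonreversible chain, their procedures store the history of the simulation, and they do not cover TD($\lambda$) with $\lambda>0$. We study how much of this bound can be certified from $T$ transitions with $s$ bits of memory. To each set $H$ of states we attach a bound $\kappa_H$, which needs no contraction property and decreases to the tight bound as $H$ grows. Our main result is a lower bound for each individual problem. Suppose that states have unstructured names, and that the states outside $H$ are rarely revisited within $\tau$ steps and have $\tau$-step transition probabilities much smaller than $1/(\tau sT)$. Then no generally valid procedure can improve on $\kappa_H$. Conversely, for well-conditioned, rapidly mixing problems with bounded eligibility traces and known weights on $H$, the value $\kappa_H$ can be certified with $sT$ of order $|H|$, up to logarithmic factors. In an example with exploration, the tight bound tends to 1 as $\lambda\to1$, yet no constant bound can be certified when $sT$ is sublinear in the number of states.

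## 1 Introduction

Let $x^*$ solve the equation $x=Ax+b$ in $\mathbb R^n$, where $a_{ij}=\beta_{ij}p_{ij}$ and $P$ is an irreducible transition matrix with invariant distribution $\xi$. The matrix $P$ is unknown, but we can simulate it and observe the ratio $\beta_{ij}$ of each transition. For $\lambda\in[0,1)$, methods of TD($\lambda$) type [2] compute the solution $\bar x$ of

$$x=\Pi(A_\lambda x+b_\lambda),\qquad A_\lambda=(1-\lambda)\sum_{l\ge0}\lambda^lA^{l+1},\qquad b_\lambda=\sum_{l\ge 0}\lambda^lA^lb. \tag{1}$$

Here $\Pi$ is the projection, in the weighted Euclidean norm $\|\cdot\|_\xi$, on the range $S$ of an $n\times k$ matrix $\Phi$ of rank $k<n$ with rows $\phi(i)'$. On-policy evaluation in a Markov decision process (MDP) with discount factor $\alpha$ has $\beta_{ij}\equiv\alpha$. Other ratios describe exploration and general linear systems.

With $\Xi=\operatorname{diag}(\xi)$, put

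$$B=\Phi'\Xi\Phi,\qquad M=\Phi'\Xi A_\lambda\Phi,\qquad R=\Phi'\Xi A_\lambda\Xi^{-1}A_\lambda'\Xi\Phi .$$

We assume that $B-M$ is invertible and that the matrix $(\lambda|a_{ij}|)$ has spectral radius below 1. We call such a triple $\mathcal M=(P,\beta,\Phi)$ a *model*. For a symmetric matrix $W\succeq MB^{-1}M'$, define

$$\kappa(W)^2=1+\max_{\theta\in\Theta}\theta'(W-MB^{-1}M')\theta,\qquad \Theta=\{\theta:\theta'(B-M)B^{-1}(B-M)'\theta=1\}. \tag{2}$$

In this notation, Yu and Bertsekas [13, Theorem 2], [14] proved that

$$\|x^*-\bar x\|_\xi\le\kappa^*\,\|x^*-\Pi x^*\|_\xi,\qquad \kappa^*=\kappa(R), \tag{3}$$

and that no smaller constant works for all $b$. Scherrer [8] identified $\kappa^*$ as the norm of an oblique projection.

The matrices $B$ and $M$ are easy to estimate, but $R$ is not. Yu and Bertsekas point out that their procedures for $R$ need backward transitions, use much memory, and do not adapt easily to $\lambda>0$ [13, Section 2.3]. One can avoid $R$ if a bound $a\ge\|A_\lambda\|_\xi$ is known. This gives the classical constant $1/\sqrt{1-a^2}$ when $a<1$ (see [10]), Theorem 1 of [13], and the sharper constant $\kappa(a^2B)$ of Mou, Pananjady and Wainwright [7].

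There are also lower bounds, in [7] and in Amortila, Jiang and Szepesvári [1]. They concern the error of estimating $x^*$ from independent samples, on hard instances with prescribed parameters. Our question is different: for a given problem, what is the smallest constant in (3) that a simulation with limited memory can justify?

Our starting point is that $R$ measures how much the current state reveals about the eligibility trace. If the state secretly encodes its own past, $R$ grows, while the observed features and ratios keep the same law. To exclude this, a procedure must recognize states that it has seen before. We show that for rare states this requires a large product of memory and time, and we compute exactly the loss when it is not done.

Section 2 states and proves the results, compares the bounds, and gives an estimation procedure. Section 3 applies the results to MDP, with and without exploration.

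## 2 Main Results

Let $(i_t)_{t\in\mathbb Z}$ be the stationary chain, and write $\beta_t=\beta_{i_{t-1}i_t}$. Define

$$v_t=(1-\lambda)\sum_{l\ge0}\lambda^l\beta_t\cdots\beta_{t-l}\,\phi(i_{t-l-1}),\qquad \bar v(i)=E[v_t\mid i_t=i].$$

This is a shifted and scaled eligibility trace. It satisfies

$$v_t=\beta_t\big((1-\lambda)\phi(i_{t-1})+\lambda v_{t-1}\big). \tag{4}$$

For a set $H$ of states, let $w_t=(i_r,\dots,i_t)$, where $r\le t$ is the time of the last visit to $H$. If $H=\emptyset$, let $w_t$ be the whole past. Put

$$v_t^H=E[v_t\mid w_t],\qquad R_H=E[v_t^H(v_t^H)'],\qquad \kappa_H=\kappa(R_H), \tag{5}$$

with $\kappa_H=\infty$ if $v_t^H$ is not square integrable. By Lemma 1 below, $v_t^H$ follows the recursion (4) outside $H$ and is reset to $\bar v(i_t)$ on $H$. Conditional means of traces were used in [4] to design learning algorithms.

A *lift* of $\mathcal M$ is a finite irreducible chain $\tilde P$, together with a map $\pi$ onto the states of $\mathcal M$, such that

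$$\sum_{y:\,\pi(y)=j}\tilde p_{xy}=p_{\pi(x)j}\qquad\text{for all }x,j.$$

Its features and ratios are inherited through $\pi$. The projected trajectory has the law of $(i_t)$, so a lift is a model with the same $B$ and $M$. In an *$H$-lift*, each state of $H$ has exactly one preimage, and we denote the set of these preimages by $H$ again. An $H$-lift is *uniform* if, for some $K$, each $j\notin H$ has $K$ preimages, each of invariant probability $\xi_j/K$.

**Theorem 1.** *For every model and every $H$ we have $\kappa^*\le\kappa_H$, so (3) holds with $\kappa_H$ whenever it is finite. The value $\kappa_H$ is nonincreasing in $H$ and equals $\kappa^*$ when $H$ contains all states. Moreover,*

$$\kappa_H=\sup\{\kappa^*(\tilde{\mathcal M}):\tilde{\mathcal M}\text{ is an }H\text{-lift of }\mathcal M\}, \tag{6}$$

*and the supremum is unchanged if restricted to uniform $H$-lifts.*

We next describe the procedures to which the lower bound applies. Every state has a *name*, an infinite string of fair bits, drawn once and independently for each state. Names allow states to be recognized and carry no other information. At times $t=1,\dots,T$ of the stationary trajectory, a procedure receives a record containing:

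- the name of $i_t$, the vector $\phi(i_t)$, and the ratio $\beta_t$;
- whether $i_t\in H$;
- the weight $\xi_{i_t}$ if $i_t\in H$, and the relative weight $\xi_{i_t}/\max_{j\notin H}\xi_j$ otherwise.

An *$(s,T)$-procedure* keeps $s$ bits between steps. Its update is any measurable function of $t$, the memory, the record, and a random seed that is stored for free. Its output $\hat\kappa\in[0,\infty]$ is a function of the final memory and the seed. Fix $\delta\in(0,1)$. The procedure is *valid* on a model if $\Pr(\hat\kappa\ge\kappa^*)\ge1-\delta$ for that model.

The *mixing time* is the first $t\ge1$ at which every row of $P^t$ is within $1/4$ of $\xi$ in total variation. For $c\ge1$, a model is *$c$-regular* if $|\phi(i)|$, $|\beta_{ij}|$, $\|B^{-1}\|$ and $\|(B-M)^{-1}\|$ are all at most $c$, and $\lambda|\beta_{ij}|\le1-1/c$ for all $i,j$.

**Theorem 2.** *Fix a model $\mathcal M$, a proper subset $H$ of its states, and an integer $\tau\ge1$. Let*

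$$\varepsilon=\max_{i}\max_{j\notin H}(P^\tau)_{ij},\qquad \rho=\Pr\big(i_0\notin H,\ i_0\in\{i_{-\tau+1},\dots,i_{-1}\}\big). \tag{7}$$

*If an $(s,T)$-procedure is valid on all uniform $H$-lifts of $\mathcal M$, then on $\mathcal M$ itself,*

$$\Pr(\hat\kappa\ge\kappa_H)\ \ge\ 1-\delta-2T\rho-\sqrt{2\tau\varepsilon sT}. \tag{8}$$

*Suppose that $\mathcal M$ is $c$-regular with mixing time $t_0$, and let $\zeta>0$. Then validity on those uniform $H$-lifts with mixing time at most $4t_0+C(k,c,\zeta)$ suffices for (8) with $\kappa_H-\zeta$ in place of $\kappa_H$.*

For $\tau=1$ we have $\rho=0$, so the theorem applies to every chain with small transition probabilities. Larger $\tau$ covers sparse chains as well. For example, a $d$-bit shift register fed by fair bits has $n=2^d$ states and only two successors per state. Taking $\tau=d$ gives $\varepsilon=1/n$ and $\rho\le d/n$.

The idea of the proof is that, with little memory, the name of a rare state looks freshly drawn at every visit. With fresh names, a model and its uniform $H$-lifts produce the same records, and (6) applies. The next theorem is the converse.

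**Theorem 3.** *For $\zeta>0$ there is a constant $C=C(k,c,\zeta,\delta)$ with the following property. For all integers $t_0\ge1$ and $1\le m\le h$, there is a procedure with*

$$s\le Cm\log(2h),\qquad T\le Ct_0\,(m+h/m)\log(2h), \tag{9}$$

*such that $\Pr(\kappa_H\le\hat\kappa\le\kappa_H+\zeta)\ge1-\delta$ on every $c$-regular model with $|H|\le h$ and mixing time at most $t_0$.*

To compare the two theorems, take a $c$-regular model and $H=\{i:\xi_i>\Delta\}$, so that $|H|\le1/\Delta$. Suppose that $(P^\tau)_{ij}\le2\xi_j$ for all $i,j$, and that $T\rho$ is small. Then $\kappa_H$ cannot be improved when $sT\ll1/(\tau\Delta)$. By (9) with $m\le\sqrt h$, it is attained within $\zeta$ with $sT=O(t_0\Delta^{-1}\log^2(2/\Delta))$.

For the following families the answer is exact, even when the number of states and all weights are known. Fix an aperiodic model $\mathcal M$ and exponents $d_i\ge0$, and put $N_i=2^{\lfloor d_i\log_2N\rfloor}$. Let $\mathcal M^N$ be the lift that replaces state $i$ by $N_i$ copies, one of which is chosen uniformly and independently at each visit. Let $\mathcal L_N$ be the class of lifts of $\mathcal M$ that have $N_i$ states of weight $\xi_i/N_i$ over each $i$, and mixing time at most $\log N$. It contains $\mathcal M^N$ for large $N$.

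**Theorem 4.** *Let each record consist of the name, features, ratio and exact weight. Let $s=\lfloor N^\mu\rfloor$ and $T=\lfloor N^\nu\rfloor$, where $\mu,\nu>0$. Put $q=\min(\mu+\nu,2\nu)$, assume that no $d_i$ equals $q$, and let $H=\{i:d_i<q\}$.*

*(a) Any sequence of $(s,T)$-procedures valid on $\mathcal L_N$ satisfies, on $\mathcal M^N$,*

$$\liminf_{N\to\infty}\Pr(\hat\kappa\ge z)\ge1-\delta\qquad\text{for every } z<\kappa_H(\mathcal M).$$

*(b) If $\lambda\max_{i,j}|\beta_{ij}|<1$, then for each $\zeta>0$ and all large $N$, some $(s,T)$-procedure is valid on $\mathcal L_N$ and satisfies $\Pr(\hat\kappa\le\kappa_H(\mathcal M)+\zeta)\ge1-\delta$ on $\mathcal M^N$.*

Thus, under the condition in (b), the best certifiable constant descends from $\kappa_\emptyset$ to $\kappa^*$ in explicit steps as the budget grows.

### 2.1 Proofs of the Lower Bounds

We need three lemmas. The first expresses $M$ and $R$ through the trace. Write $c_{r,t}=\lambda^{t-r}\beta_{r+1}\cdots\beta_t$, with $c_{t,t}=1$.

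**Lemma 1.** *The trace is integrable, and*

$$M=E[v_t\phi(i_t)'],\qquad R=E[\bar v(i_t)\bar v(i_t)'].$$

*If $H\ne\emptyset$ and $r\le t$ is the time of the last visit to $H$, then*

$$v_t-v_t^H=c_{r,t}\big(v_r-\bar v(i_r)\big). \tag{10}$$

*Proof.* Let $e$ be the vector of ones and $|A|=(|a_{ij}|)$. Since $E|\beta_t\cdots\beta_{t-l}|=\xi'|A|^{l+1}e$, the series for $v_t$ converges in $L^1$. Summing over paths shows that $\xi_j\bar v(j)$ is column $j$ of $\Phi'\Xi A_\lambda$. This gives the formulas for $M$ and $R$.

By (4), $v_t$ equals a function of $w_t$ plus $c_{r,t}v_r$, and $c_{r,t}$ is also a function of $w_t$. Each possible value of $w_t$ fixes $r$ and specifies only $i_r,\dots,i_t$. The Markov property therefore gives $E[v_r\mid w_t]=\bar v(i_r)$, and (10) follows. $\square$

The second lemma constructs lifts that remember their past although their weights do not show it. We code the past by a point of $[0,1)$, as in the baker's map, and discretize by Ulam's method [11].

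**Lemma 2.** *There are uniform $H$-lifts $\mathcal M_{K,\eta}$, indexed by integers $K\ge1$ and by $\eta\in(0,1)$, with the following properties.*

*(a) If $z<\kappa_H$, there is an $\eta$ such that $\kappa^*(\mathcal M_{K,\eta})\ge z$ for all large $K$. If $\mathcal M$ is $c$-regular and $z=\kappa_H-\zeta$, then $\eta$ can be chosen to depend only on $k,c,\zeta$.*

*(b) If $\mathcal M$ has mixing time $t_0$, then $\mathcal M_{K,\eta}$ has mixing time at most $4t_0+\lceil3/\eta\rceil$.*

*Proof.* Put $K_i=1$ for $i\in H$ and $K_i=K$ otherwise. A state of the lift is a pair $(i,I)$, where $I$ is one of the $K_i$ equal cells $[(a-1)/K_i,a/K_i)$ of $[0,1)$. For each $j$, partition $[0,1)$ into half-open intervals $J_{ij}$ of lengths $\xi_ip_{ij}/\xi_j$, over those $i$ with $p_{ij}>0$. Let $f_{ij}$ be the increasing affine map of $[0,1)$ onto $J_{ij}$. A transition from $(i,I)$ is made as follows.

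1. With probability $1-\eta$, draw $U$ uniformly from $I$. Otherwise draw it uniformly from $[0,1)$; we call this a *refresh*.
2. Independently, draw $j$ with probability $p_{ij}$.
3. Move to $(j,I')$, where $I'$ is the cell containing $f_{ij}(U)$.

Suppose that $(i,I)$ has probability $\xi_i/K_i$. Then $U$ is uniform on $[0,1)$ and independent of $(i,j)$. Given $j$, the predecessor $i$ has probability equal to the length of $J_{ij}$, so $f_{ij}(U)$ is uniform. Hence this distribution is invariant.

Every cell over $j$ overlaps some $J_{ij}$ in positive length. By a refresh it can be reached from every state over that $i$. Since $P$ is irreducible, so is the new chain, and it is a uniform $H$-lift.

For (b), recall that after $lt_0$ steps the base chain is within $2^{-l}$ of stationarity [6, Section 4.5]. Two base trajectories can therefore be coupled to agree from time $4t_0$ on, except with probability $1/8$. Use the same auxiliary randomness for both lifted trajectories. They merge at the first refresh after that time. A refresh occurs within $\lceil3/\eta\rceil$ steps except with probability at most $\exp(-3)<1/8$. This proves (b).

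For (a), fix $D\ge1$, and let $w_t^D$ be $w_t$ truncated to at most its last $D+1$ states. To a possible value $(j_0,\dots,j_l)$ of $w_t^D$, assign the interval

$$f_{j_{l-1}j_l}\circ\cdots\circ f_{j_0j_1}\big([0,1)\big).$$

For a fixed last state $j_l$, these finitely many intervals partition $[0,1)$. Define $\hat w_t$ to be the word ending in $i_t$ whose interval contains the left endpoint of the current cell. It is a function of the lifted state. If $i_t\in H$, then $\hat w_t=w_t^D$.

Suppose that $i_t\notin H$ and that the last $D$ transitions had no refresh. All states of $w_t^D$ after the first lie outside $H$, so their cells have length $1/K$. The maps $f_{ij}$ are nonexpansive. Consequently the left endpoint of the current cell is within $D/K$ of the interval of $w_t^D$. Then $\hat w_t=w_t^D$, unless that endpoint is within $D/K$ of a boundary point of the partition. Given $i_t$, the cell is uniformly distributed, and so

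$$\limsup_{K\to\infty}\Pr(\hat w_t\ne w_t^D)\le D\eta. \tag{11}$$

Fix $\theta\in\Theta$, and let $g(w)=E[\theta'v_t\mid w_t^D=w]$, a bounded function. Let $\tilde R$ be the matrix $R$ of the lift. By Lemma 1, $\theta'\tilde R\theta$ is the second moment of the conditional mean of $\theta'v_t$ given the lifted state. Since $g(\hat w_t)$ is a function of that state,

$$\theta'\tilde R\theta\ \ge\ 2E[\theta'v_t\,g(\hat w_t)]-E[g(\hat w_t)^2]. \tag{12}$$

The variable $v_t$ is integrable, and its law does not depend on $K$ or $\eta$. By (11), the right side of (12) is arbitrarily close to $E[g(w_t^D)^2]$ if $\eta$ is small and $K$ is large.

As $D\to\infty$, martingale convergence gives $g(w_t^D)\to\theta'v_t^H$ almost surely. By Fatou's lemma,

$$\liminf_{D\to\infty} E[g(w_t^D)^2]\ge E[(\theta'v_t^H)^2].$$

Choose $\theta$ to attain the maximum in (2) for $R_H$. If $\kappa_H=\infty$, choose it instead so that the last expectation is infinite. This proves the first claim of (a).

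In a $c$-regular model, $v_t$ and $\Theta$ are bounded in terms of $c$, and $|c_{t-D,t}|\le(1-1/c)^D$. Thus $|g(w_t^D)-\theta'v_t^H|=O((1-1/c)^D)$. The loss in (12) caused by using $\hat w_t$ is $O(\Pr(\hat w_t\ne w_t^D))$. Both constants depend only on $k$ and $c$, so $D$ and $\eta$ can be chosen as claimed. $\square$

*Proof of Theorem 1.* If $H\subseteq H'$, the word $w_t$ for $H'$ is a function of the word for $H$. Conditional Jensen's inequality gives $\kappa_{H'}\le\kappa_H$. If $H'$ contains all states, then $v_t^{H'}=\bar v(i_t)$, and $R_{H'}=R$ by Lemma 1.

In an $H$-lift, the trace is the same function of the projected trajectory as in $\mathcal M$. The values $\bar v(i)$ for $i\in H$ are also the same, because these states are not split. By (10), or trivially if $H=\emptyset$, the variable $v_t^H$ has the same law in both models. Hence

$$\kappa^*(\tilde{\mathcal M})\le\kappa_H(\tilde{\mathcal M})=\kappa_H(\mathcal M).$$

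Lemma 2(a) gives the reverse inequality in (6). $\square$

The third lemma is where memory enters. In the *ideal stream*, the name in each record with $i_t\notin H$ is replaced by a new independent random name. The proof accumulates information one step at a time, as in the streaming lower bounds of [3, 5]. For sparse chains the next state is partly predictable, and we handle this by looking back $\tau$ steps and ordering the states at random.

**Lemma 3.** *For any model, with $\varepsilon$ and $\rho$ as in (7), the output laws of an $(s,T)$-procedure on the real and ideal streams differ in total variation by at most*

$$T\rho+\sqrt{\tau\varepsilon sT/2}.$$

*This holds whenever the part of each record other than the name is a function of $(i_{t-1},i_t)$.*

*Proof.* Fix the seed and the names of the states in $H$. Let $\ell(j)$ be the name of $j\notin H$, and let $\ell(G)$ list the names of a set $G$. Call $t$ a *short return* if $i_t\notin H$ and $i_t\in\{i_{t-\tau+1},\dots,i_{t-1}\}$. The *hybrid stream* uses a fresh name at each short return and the true name at all other times. It agrees with the real stream except with probability at most $T\rho$.

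Condition on the trajectory $\omega$. Let $Z_t$ be the memory after step $t$ on the hybrid stream, with $Z_t$ constant for $t\le0$. Let $D_t(\omega)$ be the relative entropy of the law of $Z_t$ with respect to the corresponding law on the ideal stream. The chain rule and data processing give

$$D_t(\omega)\le D_{t-1}(\omega)+I_\omega\big(\ell(i_t);Z_{t-1}\big) \tag{13}$$

if $i_t\notin H$ and $t$ is not a short return. Here $I_\omega$ is mutual information given $\omega$, in nats. At all other times, $D_t(\omega)\le D_{t-1}(\omega)$.

Consider a time of the first kind. Put $r=t-\tau$ and $G=\{i_{r+1},\dots,i_{t-1}\}\setminus H$. Then $i_t\notin G$ and $|G|\le\tau-1$. Given $\omega$, the memory $Z_{t-1}$ is a function of $Z_r$, of $\ell(G)$, and of independent fresh names. Hence the last term of (13) is at most $F(i_t,G)$, where for $j\notin G\cup H$ we define

$$F(j,G)=I_\omega\big(\ell(j);Z_r,\ell(G)\big)=I_\omega\big(\ell(j);Z_r\mid\ell(G)\big).$$

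The equality uses the independence of the names. The first expression shows that $F(j,G)$ is nondecreasing in $G$. The function $F$ depends on $\omega$ only through the states up to time $r$.

Order the states outside $H$ uniformly at random. Let $G_j$ be the set of states preceding $j$, and let $\psi(j)$ be the mean of $F(j,G_j)$ over the ordering. The chain rule, applied to each ordering, gives

$$\sum_{j\notin H}\psi(j)=I_\omega(\ell;Z_r)\le s\ln2\le s.$$

For any fixed $G$ not containing $j$, the event $G\subseteq G_j$ has probability $1/(|G|+1)$. Since $F$ is nonnegative and monotone, $F(j,G)\le\tau\psi(j)$ whenever $|G|\le\tau-1$.

Now average over the trajectory after time $r$. The function $\psi$ is fixed by the trajectory up to $r$. The expected increment in (13) is therefore at most

$$\tau\sum_{j\notin H}(P^\tau)_{i_rj}\,\psi(j)\le\tau\varepsilon s .$$

Thus $E[D_T]\le\tau\varepsilon sT$. Pinsker's and Jensen's inequalities bound the distance between the hybrid and ideal outputs by $\sqrt{\tau\varepsilon sT/2}$. Averaging over the fixed seed and names completes the proof. $\square$

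*Proof of Theorem 2.* In any $H$-lift, $(\tilde P^\tau)_{xy}\le(P^\tau)_{\pi(x)\pi(y)}$, and a short return projects to a short return. So the parameters (7) of the lift are no larger than those of $\mathcal M$. If the lift is uniform, its ideal stream has the same law as that of $\mathcal M$, including the relative weights. By two applications of Lemma 3, the real output laws on the two models differ by at most $2T\rho+\sqrt{2\tau\varepsilon sT}$.

For $z<\kappa_H$, choose a lift with $\kappa^*\ge z$ by Lemma 2. Validity on this lift shows that, on $\mathcal M$, the probability $\Pr(\hat\kappa\ge z)$ is at least the right side of (8). Let $z\uparrow\kappa_H$. The last statement follows in the same way from the uniform choice of $\eta$ in Lemma 2(a) and from Lemma 2(b). $\square$

*Proof of Theorem 4(a).* By Lemma 2, choose $\eta$ and a power of two $K$ with $\kappa^*(\mathcal M_{K,\eta})\ge z$. For large $N$, each $K_i$ divides $N_i$. Replace every state of $\mathcal M_{K,\eta}$ over $i$ by $N_i/K_i$ copies, chosen uniformly and independently at each visit. This changes neither $\kappa^*$ nor the mixing time, and each copy has weight $\xi_i/N_i$. The resulting model $\tilde{\mathcal M}^N$ is therefore in $\mathcal L_N$ for large $N$.

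Form the ideal streams of $\mathcal M^N$ and $\tilde{\mathcal M}^N$ by keeping true names only for the states over $H$. These streams have the same law. Indeed, in both models the base trajectory has law $P$, the copies over $H$ are chosen uniformly and independently, and the weights depend only on the base state.

In both models, each transition into a state not over $H$ has probability at most $\varepsilon=K/\min_{i\notin H}N_i$. (Take $\varepsilon=0$ if there are no such states.) Lemma 3 with $\tau=1$ bounds the distance between the two real output laws by $\sqrt{2\varepsilon sT}$.

The distance is also at most $\varepsilon T^2$, by a birthday argument of the kind used in [7]. A real stream can be coupled to agree with its ideal stream unless a state not over $H$ is repeated, and this has probability at most $\varepsilon T^2/2$. Since $\varepsilon T\min(s,T)\to0$, one of the two bounds tends to zero. Validity on $\tilde{\mathcal M}^N$ gives the claim. $\square$

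This proof uses only that $T\min(s,T)=o(N_i)$ for every $i\notin H$.

### 2.2 Comparison with Earlier Bounds

By (6), any generally valid bound determined by the law of the observed features and ratios is at least $\kappa_\emptyset$. In the on-policy case this optimal bound has a closed form. Put $\alpha_\lambda=\alpha(1-\lambda)/(1-\alpha\lambda)$, which equals $\|A_\lambda\|_\xi$ in that case.

**Proposition 1.** *Let $\beta_{ij}\equiv\alpha\in(0,1]$. Then*

$$R_\emptyset=\frac{\alpha^2(1-\lambda)}{1-\alpha^2\lambda^2}\Big((1-\lambda)B+\lambda(M+M')\Big). \tag{14}$$

*We have $\kappa_\emptyset\le\kappa(\alpha_\lambda^2B)$. Equality holds if $\lambda=0$, and the inequality is strict if $\lambda>0$ and $e\notin S$. If $\alpha<1$, then also $\kappa_\emptyset\le1/\sqrt{1-\alpha_\lambda^2}$.*

*Proof.* The trace is bounded. Taking second moments in (4) and using Lemma 1 gives

$$R_\emptyset=\alpha^2\big((1-\lambda)^2B+\lambda(1-\lambda)(M+M')+\lambda^2R_\emptyset\big),$$

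which is (14). It follows that

$$\alpha_\lambda^2B-R_\emptyset=\frac{2\alpha^2\lambda(1-\lambda)}{1-\alpha^2\lambda^2}\Big(\alpha_\lambda B-\frac{M+M'}2\Big).$$

For $x=\Phi\theta$, the quadratic form of the last factor equals $\frac12\sum_{i,j}\xi_i(A_\lambda)_{ij}(x_i-x_j)^2$. By irreducibility it is positive unless $x$ is constant. This proves the comparison with $\kappa(\alpha_\lambda^2B)$.

Finally, every lift is an on-policy model with the same $\alpha$. For $\alpha<1$ it satisfies $\kappa^*\le1/\sqrt{1-\alpha_\lambda^2}$ by [13, Proposition 1]. Now apply (6). $\square$

Theorem 1 of [13] is obtained from $\kappa(\alpha_\lambda^2B)$ by dropping the term $MB^{-1}M'$ in (2), so it is no smaller. Thus (14) recovers the constant of [7] at $\lambda=0$, and improves on it for $\lambda>0$ when $e\notin S$, with no additional simulation. Moreover, when $T\rho$ and $\tau\varepsilon sT$ are small for $H=\emptyset$, Theorem 2 shows that no statistic beyond $B$ and $M$ can improve the certified constant.

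### 2.3 Estimating the Bounds with Limited Memory

We now prove the upper bounds. The procedure stores a short list of states and looks for them in the rest of the trajectory. This is the bipartite collision scheme of [3], applied to a matrix-valued kernel.

*Proof of Theorem 3.* Let $C_0$ denote constants depending only on $k$ and $c$. Define

$$\gamma_t=\sum_{l\ge0}c_{t,t+l}^2\,\mathbf 1\{i_{t+1},\dots,i_{t+l}\notin H\}.$$

Regularity gives $|v_t|\le C_0$ and $\gamma_t\le C_0$.

*An identity for $R_H$.* The variables $v_t^H$ and $v_t-v_t^H$ are orthogonal. Apply (10), sum over the value of $t-r$, and use stationarity. This gives

$$R_H=E[v_0v_0']-E\big[\mathbf 1\{i_0\in H\}\,\gamma_0\,(v_0-\bar v(i_0))(v_0-\bar v(i_0))'\big]. \tag{15}$$

The identity is trivial for $H=\emptyset$. Given $i_0$, the variables $\gamma_0$ and $v_0$ are independent. Let $Y=(i,v,\gamma)$ and $\hat Y=(\hat\imath,\hat v,\hat\gamma)$ be independent copies of $(i_0,v_0,\gamma_0)$. The subtracted term in (15) is then the mean of

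$$\Gamma(Y,\hat Y)=\frac{\mathbf 1\{i=\hat\imath\in H\}}{2\xi_i}\,\gamma\,(v-\hat v)(v-\hat v)'. \tag{16}$$

*Independent samples.* Suppose first that we have $m_1=Lm$ copies of $Y$ and $m_2=L\lceil h/m\rceil$ copies of $\hat Y$, all independent. Averages over the first group estimate the entries of $B$, $M$ and $E[v_0v_0']$ with variance at most $C_0/L$.

Average (16) over all $m_1m_2$ pairs. Each entry of $\Gamma$ is bounded in absolute value by $C_0\mathbf 1\{i=\hat\imath\in H\}/\xi_i$. Its conditional mean given either argument is therefore bounded by $C_0$, and its second moment by $C_0h$. Pairs with no common member are independent. So the variance of the average is at most

$$C_0\Big(\frac1{m_1}+\frac1{m_2}+\frac h{m_1m_2}\Big)\le\frac{3C_0}L .$$

The triples $(B,M,R_H)$ of $c$-regular models lie in a compact set on which $B$ and $B-M$ are invertible. The expression (2) is uniformly continuous near this set. By Chebyshev's inequality, a large $L=L(k,c,\zeta,\delta)$ makes the plug-in estimate accurate within $\zeta/4$, with probability at least $1-\delta/2$.

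*One trajectory and finite memory.* Let $\zeta_1$ and $\delta_1$ be small constants depending only on $k,c,\zeta,\delta$. We make four modifications.

1. Compute $v_t$ and $\gamma_t$ within $\zeta_1$ from a window of $D$ transitions on each side of $t$, in finite precision. By geometric decay, $D$ and the number of bits are constants. The bound on the entries of $\Gamma$ shows that the estimates change by at most $C_0\zeta_1$ in expected absolute value.
2. Separate successive windows by $t_0\lceil\log_2((m_1+m_2)/\delta_1)\rceil$ steps. Their joint law is then within $\delta_1$ of that of independent stationary windows.
3. For each sample of the first group that lies in $H$, store $v$, $\gamma$, and the first $\lceil\log_2(h^2/\delta_1)\rceil$ bits of its name. These prefixes distinguish the states of $H$ except with probability $\delta_1$. Compare each sample of the second group with this list, reading $\xi_i$ from its own record.
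4. Round each summand to a multiple of $\zeta_1$. By Markov's inequality, the running sums stay below $C_0m_1m_2/\delta_1$ in absolute value except with probability $\delta_1$. Output $\infty$ if they do not. The sums then occupy $O(\log(2h))$ bits.

For small enough $\zeta_1$ and $\delta_1$, the estimate is within $\zeta/2$ of $\kappa_H$ with probability at least $1-\delta$. Output this estimate plus $\zeta/2$. The list and the windows use the memory and time stated in (9). $\square$

*Proof of Theorem 4(b).* All models in $\mathcal L_N$ are $c$-regular with one constant $c$. For large $N$, the set $\tilde H$ of states over $H$ consists exactly of the states of weight greater than $N^{-q}$. Membership can therefore be read from the records.

Choose $\mu'\in(0,\min(\mu,\nu))$ and $d\in(\mu',\mu'+\nu)$ with $d>d_i$ for all $i\in H$. This is possible because these $d_i$ are less than $q$. Apply Theorem 3 to $\tilde H$, with $m=\lceil N^{\mu'}\rceil$, $h=\lceil N^d\rceil$ and $t_0=\lceil\log N\rceil$. The resources (9) are $o(N^\mu)$ and $o(N^\nu)$. The procedure is valid on $\mathcal L_N$, since $\kappa_{\tilde H}\ge\kappa^*$ for every model.

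In $\mathcal M^N$, the copy index is independent of the trace given the base state. So $\bar v$ and the reset trace are those of $\mathcal M$, and $\kappa_{\tilde H}(\mathcal M^N)=\kappa_H(\mathcal M)$. $\square$

## 3 Applications

If $A/\alpha$ is a stochastic matrix, the same is true in every lift. The lower bounds therefore hold for procedures that need only be valid for policy evaluation with a known discount factor.

### 3.1 On-Policy Evaluation

**Discounted Problems.** The entire improvement of (3) over the classical bound can be impossible to certify.

*Example 1.* Let $0<\alpha<1$. Take two states with $\phi=(1,-1)'$, switching probability $(1-\alpha)/2$, and $\beta\equiv\alpha$. The matrix $P$ is symmetric and $P\phi=\alpha\phi$. Hence

$$B=1,\qquad M=\frac{\alpha^2(1-\lambda)}{1-\lambda\alpha^2},\qquad R=M^2,$$

so $\kappa^*=1$. On the other hand, (14) gives

$$\kappa_\emptyset^2=1+\frac{\alpha^2(1-\lambda)^2}{(1-\alpha^2)(1-\alpha^2\lambda^2)} .$$

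For $\lambda=0$, this is the square of the classical constant $1/\sqrt{1-\alpha^2}$. In that case $v_t=\alpha\phi(i_{t-1})$ and $\bar v(i)=\alpha^2\phi(i)$, so $R_{\{1\}}=(\alpha^2+\alpha^4)/2$. With $0<d_1<d_2$, Theorem 4 gives the following values for the square of the best certifiable constant.

| Budget exponent | $q<d_1$ | $d_1<q<d_2$ | $q>d_2$ |
|---|---|---|---|
| Squared constant | $1+\dfrac{\alpha^2}{1-\alpha^2}$ | $1+\dfrac{\alpha^2}{2(1-\alpha^2)}$ | $1$ |

The true constant is 1 throughout. $\square$

**Average Cost Problems.** Let $\alpha=1$, let $P$ be aperiodic, and let $S$ be orthogonal to $e$. Yu and Bertsekas observe that their easily computed bound tends to $\sqrt2$ rather than 1 as $\lambda\to1$ [13, Section 3.1]. The same is true of $\kappa(\alpha_\lambda^2B)=\kappa(B)$. This loss can be removed without additional memory. The series $\sum_l\Phi'\Xi P^{l+1}\Phi$ converges absolutely, so $M=O(1-\lambda)$. By (14), $R_\emptyset=O(1-\lambda)$, and hence $\kappa_\emptyset=1+O(1-\lambda)$.

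### 3.2 Evaluation with Exploration

With exploration, eligibility traces can be unbounded [12]. When their variance is infinite, $\kappa_\emptyset=\infty$, although $\kappa^*$ is always finite.

*Example 2.* Let $0<\alpha<1$. There are two states and one feature, $\phi\equiv1$. The simulation chooses each state with probability $1/2$, independently over time. The policy being evaluated always moves to state 1. Thus $\beta_{i1}=2\alpha$ and $\beta_{i2}=0$.

We have $B=1$, $M=\alpha_\lambda$, $\bar v(1)=2\alpha_\lambda$ and $\bar v(2)=0$. Therefore

$$(\kappa^*)^2=1+\frac{\alpha^2(1-\lambda)^2}{(1-\alpha)^2}. \tag{17}$$

Since $\beta_t$ is independent of $v_{t-1}$, the value $V=E[v_t^2]\in[0,\infty]$ satisfies

$$V=2\alpha^2\big((1-\lambda)^2+2\lambda(1-\lambda)\alpha_\lambda+\lambda^2V\big).$$

If $2\alpha^2\lambda^2\ge1$, there is no finite nonnegative solution, so $\kappa_\emptyset=\infty$. If $2\alpha^2\lambda^2<1$, the series for $v_t$ converges in $L^2$, and solving for $V$ gives

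$$\kappa_\emptyset^2=1+\frac{\alpha^2(1-\lambda)^2}{(1-\alpha)^2(1-2\alpha^2\lambda^2)}. \tag{18}$$

Now let $\alpha>1/\sqrt2$, fix $\lambda\in[1/(\alpha\sqrt2),1)$, and replace each state by $N$ copies, with $N$ a power of two. The tight constant is still given by (17), and it is arbitrarily close to 1 when $\lambda$ is close to 1. Suppose that $sT=o(N)$. By the proof of Theorem 4(a), every sequence of procedures valid on $\mathcal L_N$ exceeds any fixed constant with probability at least $1-\delta-o(1)$. This holds even though the number of states and all weights are known. $\square$

## 4 Discussion

For unknown chains with unstructured state names, we have shown that the difficulty noted in [13] is a tradeoff between memory and simulation time. When short returns are rare, Theorem 2 limits the improvement over $\kappa_\emptyset$ to what can be gained from the frequently visited states, and $\kappa_H$ measures this gain. For regular, rapidly mixing models with known weights, Theorem 3 attains it for every $\lambda<1$.

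One proposed use of computable bounds is to guide the choice of $\lambda$. Example 2 shows a limit to this use under exploration: increasing $\lambda$ can improve the true constant while making every constant bound impossible to certify with a sublinear budget.

Our results concern bounds that hold for all $b$ and are computed from a single forward trajectory. Prior knowledge that excludes the lifts can help. Two such cases, an explicitly known $A$ and a chain known to be reversible, are treated for $\lambda=0$ in [13]. Theorem 2 gives no information when short returns outside $H$ are frequent. Finding the best certifiable bound for such chains, and for simulators that can be restarted from stored states, remains open.
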